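\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\title[Edgeworth expansions for Bessel processes with drift]{Edgeworth expansions for the extreme particles of Bessel processes of type A with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60B20; Secondary 60F05, 41A60, 33C67, 60J60}
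\keywords{Bessel processes with drift, Dunkl operators, Dyson Brownian motions, Gaussian $\beta$-ensembles with source, Tracy-Widom distributions, Edgeworth expansions.}

\begin{document}

\begin{abstract}
Consider a Bessel process of type $A_{N-1}$ with multiplicity $k=\beta/2>0$, drift $\lambda\in\R^N$, and start in $0$. At a fixed time $t$ this is a Gaussian $\beta$-ensemble with an arbitrary source. We prove an Edgeworth expansion of arbitrary order for the distribution function of its $m$-th largest particle around the corresponding Tracy-Widom law. For fixed $\beta$, $m$, and order, the error is at most a constant times an explicit Lyapunov-type ratio, uniformly in $N$, $t$, and $\lambda$. Every correction term arises from the limit law by a linear differential operator with polynomial coefficients. For $\lambda=0$ we obtain, for every $\beta>0$, a complete expansion of this form for the Gaussian $\beta$-ensemble in powers of $(N+1/2-1/\beta)^{-2/3}$. The proofs are based on differential equations in the drift vector which come from Dunkl processes with drift.
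\end{abstract}

\maketitle

\section{Introduction}

For a normalized sum of independent random variables, the central limit theorem is the first term of the Edgeworth expansion; see e.g.~\cite{P}. Under suitable moment and smoothness conditions, the corrections are derivatives of the limit law, their coefficients are monomials in the normalized cumulants, and the error is controlled by the next Lyapunov ratio. We show that the extreme particles of Bessel processes with drift admit expansions with the same three properties.

Bessel and Dunkl processes with drift were introduced for arbitrary root systems and multiplicities by Voit \cite{V1}. We consider the root system $A_{N-1}$, a multiplicity $k=\beta/2>0$, and the Bessel process $(X^\lambda_t)_{t\ge0}$ with drift $\lambda=(\lambda_1\ge\ldots\ge\lambda_N)$ and start in $0$. For $\beta=1,2,4$ this is the ordered spectrum of a Brownian motion with drift on the Hermitian matrices over $\R,\mathbb C,\mathbb H$. For every $\beta>0$, $X_t^\lambda$ has the law at time $t$ of a Dyson Brownian motion starting in $t\lambda$. If $N$ and a regular $\lambda$ are fixed and $t\to\infty$, the fluctuations are Gaussian \cite{V1, V2}. If many particles compete for the top position, Tracy-Widom laws appear instead.

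The natural normalization is the following. Let $b>\lambda_1$ be the unique solution of $k\sum_j(b-\lambda_j)^{-2}=t$, and put
\begin{equation}\label{normalization}
x_*:=tb+\sum_{j=1}^N\frac{k}{b-\lambda_j},\qquad
\sigma:=k\Bigl(\sum_{j=1}^N\frac1{(b-\lambda_j)^{3}}\Bigr)^{1/3},\qquad
a_j:=\frac{k}{\sigma(b-\lambda_j)} .
\end{equation}
Then $\sum_j a_j^3=1$, and the numbers
\begin{equation}\label{lyapunov}
\ell_n:=\sum_{j=1}^N a_j^{n+3}\qquad(n\ge1)
\end{equation}
play the role of the Lyapunov ratios. For $\lambda=0$ we have $\ell_n=N^{-n/3}$. Let $F_m$ be the distribution function of the $m$-th largest point of the Airy$_\beta$ process. Our main result, Theorem \ref{main}, states that for each $K\ge0$,
\begin{equation}\label{intro-expansion}
\PP\Bigl(\frac{X^\lambda_{t,m}-x_*}{\sigma}\le s\Bigr)=\sum_{|\mu|\le K}\ell_{\mu_1}\ell_{\mu_2}\cdots\,\cD_\mu F_m(s)+O(\ell_{K+1}).
\end{equation}
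The sum runs over partitions, the $\cD_\mu$ are recursively computable differential operators with polynomial coefficients, and the implied constant depends on $\beta,m,K$ only. No regularity of $\lambda$ is required.

We briefly describe earlier work. For $\lambda=0$ and all $\beta>0$, the convergence to $F_m$ is due to Ram\'{\i}rez, Rider, and Vir\'ag \cite{RRV}. For Dyson Brownian motions with general starting points, Tracy-Widom limits were proved under square root type conditions at the edge in \cite{LY, AdH, AgH, HXX}; see \cite{J, Ra} for determinantal methods in the case $\beta=2$. In particular, \cite{AgH} contains an error $O(N^{-\delta})$ with some $\delta>0$ for smooth test functions and $\beta\ge1$, and \cite{HXX} covers all $\beta>0$. Finer results concern the classical ensembles. Choup \cite{C} computed the first correction for the GUE, and Johnstone and Ma \cite{JM} proved the rate $N^{-2/3}$ for the GUE and GOE. Bornemann \cite{B} found expansions in powers of $N^{-2/3}$ for $\beta=1,2,4$ and discovered that the terms he computed are linear combinations of derivatives of the limit law with polynomial coefficients. The case $\beta=2$ is proved there, while the cases $\beta=1,4$ rest on additional hypotheses. For even $\beta$, Forrester and Trinh \cite{FT} showed that a shift of $N$ removes the term of order $N^{-1/3}$ from the mean density at the edge. To our knowledge, expansions of all orders were known neither for general $\beta$ nor for general $\lambda$. As a consequence of \eqref{intro-expansion} we prove in Theorem \ref{gbe} that Bornemann's structure holds for the Gaussian $\beta$-ensembles to all orders and for all $\beta>0$.

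For general $\beta$ there are no determinantal or Pfaffian formulas. We use instead that the distribution function of $X^\lambda_{t,m}$ satisfies $N$ differential equations in $\lambda$, one for each coordinate. They follow from an integration by parts for the Dunkl process with drift, and they are of the type found by Muirhead \cite{M} and Kaneko \cite{Kan} for hypergeometric functions. We use them twice. Taken together, they become Virasoro constraints which determine the operators $\cD_\mu$. The equation for the largest coordinate alone defines a diffusion of the drift vector, along which the left side of \eqref{intro-expansion} is a martingale. We construct an approximate martingale which starts at the right side and has nearly the same terminal value. The diffusion is a Schramm-Loewner evolution with force points and a linear drift, and it is a finite-$N$ version of the Riccati diffusion in \cite{RRV}. The differential equation of Bloemendal and Vir\'ag \cite{BV} for the latter is an essential ingredient. We also use a commutation relation of the kind studied by Dub\'edat \cite{D}. Virasoro constraints for gap probabilities, taken with respect to the potential, appear in \cite{AvM}, and relations between the equation in \cite{BV} and conformal field theory are discussed in \cite{Ru}.

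Section 2 collects the facts we need on processes with drift and on Tracy-Widom distributions, and Section 3 contains the main results. In Section 4 we derive the differential equations, and in Section 5 we solve them in formal power series. Section 6 contains estimates for the Riccati diffusion. The expansion \eqref{intro-expansion} is proved in Section 7, and the case $\lambda=0$ is treated in Section 8.

\section{Basics on processes with drift and Tracy-Widom distributions}

Throughout, $k=\beta/2>0$ is fixed, and $\kappa:=1/k=2/\beta$. Constants $c,C>0$ may change from line to line.

\subsection{Bessel and Dunkl processes of type A with drift}
We refer to \cite{R} for Dunkl theory. Let $\sigma_{jl}$ be the transposition of the coordinates $j,l$, and let $\Delta(y):=\prod_{j<l}(y_j-y_l)$. The Dunkl operators
$$T_jf(y)=\partial_jf(y)+k\sum_{l\ne j}\frac{f(y)-f(\sigma_{jl}y)}{y_j-y_l}\qquad(j=1,\ldots,N)$$
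are skew-symmetric w.r.t.~$|\Delta(y)|^{2k}dy$, and they satisfy the product rule if one factor is symmetric. The Dunkl kernel $E_k$ is entire, positive on $\R^N\times\R^N$, and of at most exponential growth together with its derivatives. It satisfies $E_k(y,\lambda)=E_k(\lambda,y)=E_k(\sigma_{jl}y,\sigma_{jl}\lambda)$ and $T_jE_k(.,\lambda)=\lambda_jE_k(.,\lambda)$.

By \cite{V1}, the position $Y$ at time $t>0$ of the Dunkl process with drift $\lambda\in\R^N$ and start in $0$ has the density
\begin{equation}\label{density}
c_{k,N,t}\;e^{-t\|\lambda\|^2/2}\,e^{-\|y\|^2/(2t)}\,E_k(y,\lambda)\,|\Delta(y)|^{2k}\qquad(y\in\R^N).
\end{equation}
The density of $X_t^\lambda=(X^\lambda_{t,1}\ge\ldots\ge X^\lambda_{t,N})$ is the sum of \eqref{density} over all permutations of $y$. Thus $X_t^\lambda$ has the law of the decreasing rearrangement of $Y$. The same density is the transition density of the Bessel process without drift from the point $t\lambda$. Hence, for ordered $\lambda$, $X_t^\lambda$ has the law of $Z_t$, where
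\begin{equation}\label{dyson}
dZ_{u,j}=dB_{u,j}+k\sum_{l\ne j}\frac{du}{Z_{u,j}-Z_{u,l}},\qquad Z_0=t\lambda .
\end{equation}
This equation has a unique ordered strong solution for all $k>0$ and all ordered starting points \cite{CL}.

Let $I$ be bounded and measurable, and let $\varphi$ be a polynomial in one variable. If $T_j$ acts on the variable $\lambda$, then \eqref{density} gives
\begin{equation}\label{multiplication}
\EE\bigl(\varphi(Y_j)I(Y)\bigr)=\varphi(T_j+t\lambda_j)\,\EE(I(Y)).
\end{equation}
For fixed $x\in\R$ and $t>0$ we study the functions
$$G_m(\lambda):=\PP(\text{fewer than $m$ coordinates of $Y$ exceed $x$})\qquad(m\ge0).$$
They are smooth and symmetric on $\R^N$. We have $G_0=0$, and $G_m(\lambda)=\PP(X^\lambda_{t,m}\le x)$ for $1\le m\le N$.

\begin{lemma}\label{limits}
Let $N,t,x$ be fixed, and let $m\ge1$.
\begin{enumerate}
\item[\rm(1)] $G_m(\lambda)\to1$ as $\max_j\lambda_j\to-\infty$.
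\item[\rm(2)] If $\lambda_1\to\infty$ and $(\lambda_2,\ldots,\lambda_N)\to\lambda'\in\R^{N-1}$, then $G_m(\lambda)\to G_{m-1}(\lambda')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{multiplication} with $I=1$, $Y_j$ has mean $t\lambda_j$ and variance $t(1+k(N-1))$. This implies (1).

For (2) we may assume that $\lambda$ is ordered. Let $Z'$ solve \eqref{dyson} in dimension $N-1$ with start in $t\lambda'$ and the Brownian motions with the indices $2,\ldots,N$. The drift in \eqref{dyson} is the gradient of a concave function. Therefore
$$\|(Z_{u,2},\ldots,Z_{u,N})-Z'_u\|\le t\,\|(\lambda_2,\ldots,\lambda_N)-\lambda'\|+k\sqrt N\int_0^u\frac{dr}{Z_{r,1}-Z_{r,2}} .$$
Moreover $Z_{u,1}\ge t\lambda_1+B_{u,1}$. Given $R>0$, these inequalities show that, almost surely, $Z_{u,1}-Z_{u,2}$ does not reach $R$ on $[0,t]$ once $\lambda_1$ is large. Hence $Z_{t,1}\to\infty$ and $(Z_{t,2},\ldots,Z_{t,N})\to Z_t'$. As $Z'_t$ has a density, (2) follows.
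\end{proof}

\subsection{Tracy-Widom distributions}
For $s\in\R$ and $w\in\,]-\infty,\infty]$ consider the Riccati diffusion
\begin{equation}\label{riccati}
dw_u=\sqrt{2\kappa}\,dB_u+(s+u-w_u^2)\,du,\qquad w_0=w,
\end{equation}
which is restarted in $+\infty$ whenever it explodes to $-\infty$. It is an adapted functional of $B$. Let $U_m(s,w)$ be the probability of fewer than $m$ explosions, and put $F_m(s):=U_m(s,+\infty)$. In particular $F_0=0$.

We use the following facts from \cite[Section 3]{RRV} and \cite[Theorem 1.7 and Section 4]{BV}. For $m\ge1$, $F_m$ is the distribution function of the $m$-th largest point of the Airy$_\beta$ process; thus $F_1$ is the Tracy-Widom law with parameter $\beta$. The function $U_m$ is a smooth solution on $\R^2$ of
\begin{equation}\label{bv}
\cB_0U_m=0,\qquad\text{where}\quad \cB_0:=\partial_s+\kappa\,\partial_w^2+(s-w^2)\,\partial_w,
\end{equation}
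and
\begin{equation}\label{bv-boundary}
\lim_{w\to+\infty}U_m(s,w)=F_m(s),\qquad \lim_{w\to-\infty}U_m(s,w)=F_{m-1}(s).
\end{equation}

\section{The Edgeworth expansions: Results and examples}

For a partition $\mu=(\mu_1,\ldots,\mu_r)$ we write $|\mu|:=\sum_i\mu_i$ and $\ell_\mu:=\prod_i\ell_{\mu_i}$, where $\ell_\emptyset=1$.

\begin{theorem}\label{main}
There are linear differential operators $\cD_\mu$ in the variable $s$ with coefficients in $\mathbb Q[\kappa,s]$ such that the following holds. For all $\beta>0$, $m\ge1$, and $K\ge0$ there is a constant $C=C(\beta,m,K)$ with
\begin{equation}\label{main-estimate}
\sup_{s\in\R}\,\Bigl|\,\PP\Bigl(\frac{X^\lambda_{t,m}-x_*}{\sigma}\le s\Bigr)-\sum_{|\mu|\le K}\ell_\mu\,\cD_\mu F_m(s)\Bigr|\le C\,\ell_{K+1}
\end{equation}
for all $N\ge m$, $t>0$, and $\lambda_1\ge\ldots\ge\lambda_N$, where $x_*,\sigma,\ell_n$ are given by \eqref{normalization} and \eqref{lyapunov}. We have $\cD_\emptyset=1$ and
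\begin{equation}\label{first-operators}
\cD_{(1)}=\frac{\kappa-1}2\,\partial_s,\qquad
\cD_{(2)}=-\frac{s^2}5\,\partial_s-\frac\kappa5\,\partial_s^2,\qquad
\cD_{(1,1)}=\frac{s^2}4\,\partial_s+\frac{\kappa+(\kappa-1)^2}8\,\partial_s^2 .
\end{equation}
\end{theorem}

We shall see in Proposition \ref{tame} that $F_m$ is smooth and that its derivatives decay exponentially. Since $\ell_1^2\le\ell_2$, the case $K=1$ gives the following Berry-Esseen theorem.

\begin{corollary}\label{berry}
Fix $\beta>0$ and $m\ge1$. The Kolmogorov distance between the law of $(X^\lambda_{t,m}-x_*)/\sigma$ and $F_m$ is
$$\frac{|\kappa-1|}2\,\|F_m'\|_\infty\,\ell_1+O(\ell_2).$$
If $x_*$ is replaced by $x_*-\sigma(\kappa-1)\ell_1/2$, then this distance is $O(\ell_2)$.
\end{corollary}

Notice that $a_1^4\le\ell_1\le a_1$ and $\ell_2\le a_1\ell_1$. So the expansion is informative as soon as $a_1$ is small, and for $\beta\ne2$ the corollary then gives the exact rate with its constant.

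\begin{example}
Let $\lambda=(N-1,N-3,\ldots,1-N)$. For $k=1$ this drift belongs to the Brownian motion on $SL(N,\mathbb C)/SU(N)$; see \cite[Section 6]{V1}. With $R:=b-\lambda_1$, the sums $\sum_j(b-\lambda_j)^{-n}$ are of order $R^{-n}\min(N,1+R)$ for $n\ge2$. It follows that, for $0<t\le1$, $\ell_n$ is of order $(t+1/N)^{n/3}$. Thus \eqref{main-estimate} is a joint expansion for $t\to0$ and $N\to\infty$ without any relation between $t$ and $N$.
\end{example}

For $\lambda=0$, the vector $\xi:=X_t^0/\sqrt{kt}$ is the ordered Gaussian $\beta$-ensemble with density proportional to $e^{-\beta\|y\|^2/4}|\Delta(y)|^\beta$. Here Theorem \ref{main} is an expansion in powers of $N^{-1/3}$. A shift of $N$ removes all odd powers:

\begin{theorem}\label{gbe}
Let $\beta>0$ and $N':=N+1/2-1/\beta$. There are linear differential operators $\mathcal E_j$ with coefficients in $\mathbb Q[\kappa,s]$ such that for all $m\ge1$ and $K\ge0$,
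$$\PP\Bigl(N'^{\,1/6}\bigl(\xi_m-2\sqrt{N'}\bigr)\le s\Bigr)=F_m(s)+\sum_{j=1}^K N'^{\,-2j/3}\,\mathcal E_jF_m(s)+O\bigl(N^{-2(K+1)/3}\bigr)$$
as $N\to\infty$, uniformly in $s\in\R$. The first operator is
$$\mathcal E_1=\frac{s^2}{20}\,\partial_s-\frac{3}{20\beta}\,\partial_s^2 .$$
\end{theorem}

For $\beta=1,2$, the term $\mathcal E_1F_1$ is the first correction computed in \cite{B}.

\section{Differential equations with respect to the drift}

\begin{proposition}\label{system}
For all $m\ge0$ and $j=1,\ldots,N$,
$$\partial_j^2G_m+k\sum_{l\ne j}\frac{\partial_jG_m-\partial_lG_m}{\lambda_j-\lambda_l}+(t\lambda_j-x)\,\partial_jG_m=0 .$$
\end{proposition}

\begin{proof}
Let $I$ be the indicator function with $G_m=\EE(I(Y))$. Let $I_\delta$ be its convolution with the $N$-fold tensor power of a standard mollifier supported in $[-\delta,\delta]$. Then $I_\delta$ is symmetric, and $(x-y_j)\partial_jI_\delta$ is bounded uniformly in $\delta$ and vanishes for $|y_j-x|>\delta$.

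We apply the skew-symmetry of $T_j$ to the functions $(x-y_j)I_\delta(y)e^{-\|y\|^2/(2t)}$ and $E_k(y,\lambda)$, and we let $\delta\to0$. With $\gamma:=T_jy_j=1+k(N-1)$ we obtain
$$\EE\bigl((t\lambda_j-Y_j)(x-Y_j)I(Y)\bigr)=t\gamma\,G_m .$$
By \eqref{multiplication} and the symmetry of $G_m$, the left side is
$$-T_j(x-T_j-t\lambda_j)G_m=T_j\partial_jG_m+(t\lambda_j-x)\partial_jG_m+t\gamma\,G_m .$$
This proves the claim.
\end{proof}

From now on we use the variables $w_j:=-\lambda_j/k$ and $\vartheta:=kt$, and $\partial_j$ denotes $\partial/\partial w_j$. Then Proposition \ref{system} reads $\cP_jG_m=0$ with
\begin{equation}\label{def-P}
\cP_j:=\kappa\,\partial_j^2+\sum_{l\ne j}\frac{\partial_j-\partial_l}{w_j-w_l}+(x+\vartheta w_j)\,\partial_j .
\end{equation}
These operators satisfy Dub\'edat's commutation relation \cite{D}. We include the verification.

\begin{lemma}\label{dubedat}
For $i\ne j$ we have $[\cP_i,\cP_j]=2(w_i-w_j)^{-2}(\cP_j-\cP_i)$.
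\end{lemma}

\begin{proof}
Write $\cP_i=\kappa\partial_i^2+V_i$ and $\rho:=w_i-w_j$. The vector field $V_j$ depends on $w_i$ only through its term $\rho^{-1}(\partial_i-\partial_j)$. This gives
$$[\partial_i^2,V_j]-[\partial_j^2,V_i]=2\rho^{-2}(\partial_j^2-\partial_i^2).$$
It remains to check $[V_i,V_j]=2\rho^{-2}(V_j-V_i)$ on the coordinates. For $l\ne i,j$ put $A_l:=(w_l-w_i)^{-1}$ and $B_l:=(w_l-w_j)^{-1}$. Then $A_l-B_l=\rho A_lB_l$, and
$$[V_i,V_j]w_l=-B_l^2(A_l+\rho^{-1})+A_l^2(B_l-\rho^{-1})=2\rho^{-2}(B_l-A_l).$$
With $b_i:=V_iw_i$ we have $b_i-b_j=\vartheta\rho+2/\rho-\sum_l(A_l-B_l)$, and hence
$$[V_i,V_j]w_i=-\rho^{-2}(b_i+b_j)-\vartheta\rho^{-1}-\sum_lA_l^2(B_l-\rho^{-1})=2\rho^{-2}(\rho^{-1}-b_i).$$
The coordinate $w_j$ follows by symmetry.
\end{proof}

We next construct a diffusion with generator $\cP_1$. Up to a linear drift and a change of scale, it is the driving process of an $SLE_{8/\beta}(2,\ldots,2)$; cf.~\cite[Section 2.2]{MS}.

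\begin{lemma}\label{existence}
Let $N\ge2$. For each starting point with $w_1\le w_2\le\ldots\le w_N$, the system
\begin{equation}\label{loewner}
dw_1=\sqrt{2\kappa}\,dB+\Bigl(x+\vartheta w_1-\sum_{l\ge2}\frac1{w_l-w_1}\Bigr)du,\qquad dw_l=\frac{du}{w_l-w_1}\quad(l\ge2)
\end{equation}
has a continuous, ordered weak solution for all times $u\ge0$, with locally integrable drifts. Along this solution, $G_m$ is a bounded martingale.
\end{lemma}

\begin{proof}
Let $n$ be the number of indices $l\ge2$ with $w_l=w_2$ at time $0$. These coordinates will remain equal. We first omit $x+\vartheta w_1$ and the terms with $l\ge n+2$ from the drift of $w_1$. Then $(w_2-w_1)/\sqrt{2\kappa}$ has to be a classical Bessel process of dimension $1+k(n+1)>1$. This process exists for each start in $[0,\infty[$, its reciprocal is locally integrable, and it determines all coordinates. The omitted drift is bounded as long as $\|w\|\le R$ and, if $n+2\le N$, $w_{n+2}-w_2\ge1/R$. It can thus be added by Girsanov's theorem. Letting $R\to\infty$, we get a solution up to some random time.

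Since $\cP_1\|w\|^2=2\kappa+2(N-1)+2w_1(x+\vartheta w_1)$, this solution is a.s.~bounded on bounded time intervals. Suppose that the random time is finite. Then the increasing processes $w_l$ ($l\ge2$) converge at this time. So does $w_1$, because $d(\sum_lw_l)=\sqrt{2\kappa}\,dB+(x+\vartheta w_1)du$. In the limit $w_{n+2}=w_2$, and we restart with a larger $n$. This happens at most $N$ times. The last statement follows from It\^o's formula and $\cP_1G_m=0$.
\end{proof}

\section{Formal solutions}

We now express the operators $\cP_j$ in variables which do not involve $N$. We write $w:=w_1$ and $a_l:=1/w_l$, and we describe the coordinates $w_2,\ldots,w_N$ by $q=(q_1,q_2,\ldots)$ with
\begin{equation}\label{def-q}
q_1:=\sum_{l\ge2}a_l-x,\qquad q_2:=\sum_{l\ge2}a_l^2-\vartheta,\qquad q_i:=\sum_{l\ge2}a_l^i\quad(i\ge3).
\end{equation}
With the notation $[a]:=(a,a^2,a^3,\ldots)$, the sequence $q+[a_1]$ describes all $N$ coordinates in the same way. Put $D_i:=\partial/\partial q_i$ for $i\ge1$, and $D_i:=0$ for $i\le0$. For $n\ge-1$ we define
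\begin{align}
\cB&:=\kappa\,\partial_w^2-\sum_{i\ge1}q_iw^{i-1}\partial_w-\sum_{j\ge1}\sum_{i\ge j+2}j\,q_iw^{i-j-2}D_j,\label{def-B}\\
L_n&:=\sum_{i\ge1}(i+n)\,q_iD_{i+n}+\kappa\sum_{i+j=n}ij\,D_iD_j+(\kappa-1)\,n(n+1)D_n,\label{def-L}\\
\tilde L_n&:=L_n-w^{n+1}\partial_w-\sum_{j=1}^nj\,w^{n-j}D_j.\notag
\end{align}

\begin{lemma}\label{translation}
Let $\Phi(q)$ and $\Psi(w,q)$ be smooth functions of finitely many variables, and let $a=1/w$.
\begin{enumerate}
\item[\rm(1)] With $w,q_1,q_2,\ldots$ as independent variables,
$$\tilde L_n\bigl(\Phi(q+[a])\bigr)=(L_n\Phi)(q+[a]),\qquad \cB\bigl(\Phi(q+[a])\bigr)=\sum_{n\ge-1}a^{n+2}(L_n\Phi)(q+[a]).$$
\item[\rm(2)] Under the substitution \eqref{def-q} we have $\cP_1\Psi=\cB\Psi$ whenever $|a_lw|<1$ for all $l\ge2$. Moreover, whenever all $w_l\ne0$,
\begin{equation}\label{P-outer}
\cP_1\bigl(\Phi(q+[a])\bigr)=\sum_{n\ge-1}a^{n+2}(L_n\Phi)(q+[a]).
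\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On functions of $Q:=q+[a]$, the derivative $\partial_w$ acts as $-D(a)$ with $D(a):=\sum_jja^{j+1}D_j$. This gives the first formula in (1). It also shows that $\cB$ acts on these functions as
$$\kappa D(a)^2+\kappa\sum_jj(j+1)a^{j+2}D_j+\sum_j\sum_{i=1}^{j+1}j\,q_ia^{j+2-i}D_j .$$
Inserting $q_i=Q_i-a^i$ and sorting by powers of $a$, we get the second formula.

The first claim in (2) follows from \eqref{def-P} and $(w_l-w)^{-1}=\sum_{i\ge1}a_l^iw^{i-1}$. Together with (1) it gives \eqref{P-outer} on an open set. The coefficients of the derivatives of $\Phi$ on both sides are rational in $w_1,\ldots,w_N$. Hence \eqref{P-outer} holds in general.
\end{proof}

\begin{lemma}\label{commutators}
For $n,r\ge-1$ with $n\neq r$ we have $[L_n,L_r]=(n-r)L_{n+r}$ and $[\tilde L_n,\tilde L_r]=(n-r)\tilde L_{n+r}$. Moreover, for $n\ge-1$,
\begin{equation}\label{null-commutator}
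[\cB,\tilde L_n]=-2(n+1)w^n\,\cB+\sum_{i=-1}^{n-2}(2n-i)\,w^{n-2-i}\,\tilde L_i .
\end{equation}
\end{lemma}

\begin{proof}
Put $J_i:=iD_i$ and $J_{-i}:=q_i/(2\kappa)$ for $i\ge1$, and $J_0:=0$. Then
$$L_n=\kappa\sum_{i\in\mathbb Z}:\!J_iJ_{n-i}\!:+\,(\kappa-1)(n+1)J_n$$
with the usual normal ordering. This is the oscillator representation of the Virasoro algebra; see \cite{KR}. Its central term is a multiple of $(n^3-n)\delta_{n+r,0}$, which vanishes for $n,r\ge-1$. In the variables $(w,q+[1/w])$, the operator $\tilde L_n$ becomes $L_n-w^{n+1}\partial_w$. So the $\tilde L_n$ satisfy the same relations.

For \eqref{null-commutator} let $\Psi(w,q)$ be a polynomial, and let $a_2,\ldots,a_N$ be small. We apply \eqref{P-outer} to the coordinates $w_2,\ldots,w_N$ and add the term $(\partial_2-\partial_w)/(w_2-w)$. This gives
$$\cP_2\Psi=\tilde L(a_2)\Psi\qquad\text{with}\qquad\tilde L(a):=\sum_{n\ge-1}a^{n+2}\tilde L_n.$$
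When $\cP_1$ is applied to this function, it also acts on the explicit variable $a=a_2$. Hence Lemma \ref{dubedat} becomes
$$[\cB,\tilde L(a)]\Psi-\frac{a^3}{1-aw}\,\tilde L'(a)\Psi=\frac{2a^2}{(1-aw)^2}\bigl(\tilde L(a)-\cB\bigr)\Psi .$$
As $x,\vartheta$ are arbitrary in Lemma \ref{dubedat}, we may regard $q_1,q_2$ as free variables here and compare the homogeneous parts in $a_2,\ldots,a_N$. Any finite number of the polynomials $a_2,q_3,q_4,\ldots$ are algebraically independent for large $N$. So the identity holds in independent variables $a,w,q$. Its coefficient of $a^{n+2}$ is \eqref{null-commutator}.
\end{proof}

We expand around the point $q=(-s,0,1,0,0,\ldots)$. We thus put
$$s:=-q_1,\qquad y_3:=q_3-1,\qquad y_i:=q_i\quad(i=2\text{ or }i\ge4),$$
and we give $y_i$ the \emph{weight} $i$. The operators above act on formal power series $\sum_\nu\Psi_\nu y^\nu$ in $y=(y_2,y_3,\ldots)$ whose coefficients are smooth functions of $s$ or of $(s,w)$. More generally, the coefficients may lie in any module over the differential operators with polynomial coefficients in these variables. We read off two facts from \eqref{def-B} and \eqref{def-L}:
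\begin{enumerate}
\item[(a)] Each of $L_n$ and $\tilde L_n$ is the sum of $(n+3)D_{n+3}$ and of terms which lower the weight by at most $n+1$.
\item[(b)] $\cB$ is the sum of the operator $\cB_0$ from \eqref{bv} and of terms which raise the weight.
\end{enumerate}
The next proof is a formal Frobenius argument as in the theory of Airy structures \cite{KS}.

\begin{proposition}\label{formal}
\begin{enumerate}
\item[\rm(1)] For each $g=g(s)$ there is a unique series $\Phi[g]$ with constant term $g$ and $L_n\Phi[g]=0$ for all $n\ge-1$.
\item[\rm(2)] For each $f=f(s,w)$ there is a unique series $\Psi[f]$ with constant term $f$ and $\tilde L_n\Psi[f]=0$ for all $n\ge-1$. If $\cB_0f=0$, then $\cB\Psi[f]=0$.
\end{enumerate}
In both cases, the coefficient of $y^\nu$ arises from the constant term by a fixed linear differential operator with coefficients in $\mathbb Q[\kappa,s]$ or $\mathbb Q[\kappa,s,w]$ respectively. For $\nu\ne0$ this operator annihilates the constants.
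\end{proposition}

\begin{proof}
Consider a solution with constant term $0$. By (a), its part of lowest weight is annihilated by all $D_i$ with $i\ge2$, and is therefore $0$. This proves uniqueness.

For existence let $d\ge1$. Assume that we have a polynomial $\Phi$ in $y$ such that, for all $n$, $L_n\Phi$ contains only terms of weight at least $d-n-3$. For $d=1$ we can take $\Phi=g$. Let $e_n$ be the part of $L_n\Phi$ of weight $d-n-3$. By (a), the part of weight $d-n-r-6$ of the identity $L_nL_r\Phi-L_rL_n\Phi=(n-r)L_{n+r}\Phi$ is
$$(n+3)D_{n+3}\,e_r=(r+3)D_{r+3}\,e_n .$$
By this and Euler's identity, the polynomial $h:=-\frac1d\sum_ny_{n+3}\,e_n$ of weight $d$ satisfies $(n+3)D_{n+3}h=-e_n$ for all $n$. Hence $\Phi+h$ satisfies our assumption with $d+1$ instead of $d$. This recursion proves existence and the form of the coefficients. Constants are solutions, so the last assertion follows from uniqueness. The same proof works for the $\tilde L_n$.

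Finally let $\cB_0f=0$. By (b), $\cB\Psi[f]$ has constant term $0$. By \eqref{null-commutator}, it is annihilated by the operators $\tilde L_n-2(n+1)w^n$. These operators also have property (a), and thus $\cB\Psi[f]=0$.
\end{proof}

\begin{definition}
For a partition $\mu$ let $\cD_\mu g$ be the coefficient of $\prod_iy_{\mu_i+3}$ in $\Phi[g]$. Moreover, $\Phi_d[g]$ and $\Psi_d[f]$ denote the sums of all terms of weight at most $d$ in $\Phi[g]$ and $\Psi[f]$.
\end{definition}

\begin{example}\label{computation}
We evaluate the derivatives of $\Phi=\Phi[g]$ at $y=0$, where $q_1=-s$ and $D_1=-\partial_s$. The equations $L_n\Phi=0$ for $n=-1,0,1,2$ give
$$D_2\Phi=0,\qquad 3D_3\Phi=-sg',\qquad 2D_4\Phi=(\kappa-1)g',\qquad 5D_5\Phi=-s^2g'-\kappa g''.$$
The equations $D_4L_{-1}\Phi=0$ and $D_4L_1\Phi=0$ then give
$$2D_2D_4\Phi=sg',\qquad 4D_4^2\Phi=2s^2g'+\bigl(\kappa+(\kappa-1)^2\bigr)g''.$$
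This proves \eqref{first-operators}.
\end{example}

\section{Estimates for the Riccati diffusion}

The first lemma will be applied to both \eqref{riccati} and \eqref{loewner}. We consider processes with
\begin{equation}\label{general-sde}
ds_u=v_u\,du,\qquad dw_u=\sqrt{2\kappa}\,dB_u+(s_u+\tau_uw_u-v_uw_u^2)\,du,
\end{equation}
where $\tau_u,v_u\ge0$ are progressively measurable, and $v_u\le2$ whenever $w_u\le3$. We include the Riccati diffusion with its restarts, for which $v=1$ and $\tau=0$.

\begin{lemma}\label{confinement}
There are constants $s_*,c,C>0$, depending on $k$ only, with the following properties.
\begin{enumerate}
\item[\rm(1)] If $z\in\{1,2\}$, $s_0\ge s_*$, and $w_0\ge z+1$, then $\PP(w_u\le z\text{ for some }u)\le Ce^{-cs_0}$.
\item[\rm(2)] Let $S\ge2\max(s_0,s_*)$. Assume that, as long as $s_u\le S$,
$$\tau_u\le S^{-2},\qquad |v_u-1|\le S^{-2}\ \text{ if }|w_u|\le S,\qquad v_u\ge\frac S{2|w_u|}\ \text{ if }w_u\le-S.$$
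Then $\PP(s_u\ge S\text{ and }w_u\le2\text{ for some }u)\le Ce^{-cS}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V:=e^{-ks(w-z)/2}$. For $w\ge z$, the drift of $V$ is at most
$$V\cdot\bigl(-ks^2/4+ks\,w^2v/2\bigr).$$
For large $s$, this is nonpositive if $w\le z+1$, and it is at most $Ce^{-ks/4}v$ if $w\ge z+1$. As $ds=v\,du$, the process $V+(4C/k)e^{-ks/4}$ is a nonnegative local supermartingale until $w$ hits $z$. At this time $V=1$. This implies (1).

(2) Let $\eta:=w+\sqrt s$ and $\phi:=-(1+\eta^2)^{-1/2}$. Then
$$\phi'=\eta(1+\eta^2)^{-3/2},\qquad \phi''=(1-2\eta^2)(1+\eta^2)^{-5/2}\ge(1-3\eta^2)(1+\eta^2)^{-3/2}.$$
We claim that the drift of $\phi$ is at least $cv$ for $S/2\le s\le S$ and $w\le3$, provided that $s_*$ is large.

First let $-S\le w\le3$. The drift of $\eta$ differs from $s-w^2=\eta(2\sqrt s-\eta)$ by at most $2$, and $2\sqrt s-\eta\ge(\sqrt s+|\eta|)/3$. So the drift of $\phi$ is at least
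$$\frac{\kappa-2|\eta|+(\sqrt s/3-3\kappa)\eta^2+|\eta|^3/3}{(1+\eta^2)^{3/2}}\ge\frac{\kappa/2+|\eta|^3/3}{(1+\eta^2)^{3/2}}\ge cv .$$
Now let $w\le-S$. Then $vw^2\ge S^2/2$, and the drift of $\eta$ is at most $-vw^2/2$. Moreover $\phi'\le-c/w^2$ and $|\phi''|\le C|w|^{-3}\le Cv/S^3$. The claim follows in this case too.

Consider a stopping time at which $s\in[S/2,S]$. As $|\phi|\le1$, the conditional expectation of the further increase of $s$ until $w\ge3$ or $s=S$ is at most $1/c$. (After an explosion of the Riccati diffusion we have $w\ge3$.) So an increase by $2/c$ has conditional probability at most $1/2$. By iteration, the probability that $s$ passes from $S/2$ to $S$ while $w<3$ is at most $Ce^{-cS}$. In the remaining case we apply (1) with $z=2$ at the first time with $s\ge S/2$ and $w\ge3$.
\end{proof}

\begin{definition}
A smooth function $f(s,w)$ on $\R^2$ is called \emph{tame} if each partial derivative of $f(s,w)$ on $\{|w|\le2\}$ and each partial derivative of $(s,a)\mapsto f(s,1/a)$ on $\{0<|a|\le1\}$ is bounded by a polynomial in $s$. Then $f(s,1/a)$ is smooth up to $a=0$ from either side. We denote the Taylor series at $a=0\pm$ by $f^\pm\in C^\infty(\R)[[a]]$. A tame function is called \emph{decaying} if $f(s,1/a)$ and each of its partial derivatives are $O(e^{-cs})$ on $\{s\ge0,\ 0<a\le1/2\}$, where $c>0$ may depend on the derivative.
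\end{definition}

\begin{proposition}\label{tame}
For $m\ge1$, $U_m$ is tame, and $1-U_m$ is decaying. The function $F_m$ is smooth, and $F_m^{(r)}(s)=O(e^{-c_r|s|})$ with some $c_r>0$ for each $r\ge1$.
\end{proposition}

\begin{proof}
\emph{Derivatives in $s$.} Let $A_n$ be the event that the $m$-th explosion occurs in $]n,n+1]$. Then $1-U_m=\sum_{n\ge0}\PP(A_n)$. Replacing $s$ by $s+h$ in \eqref{riccati} amounts to adding the drift $h/\sqrt{2\kappa}$ to $B$. The Cameron-Martin formula on $[0,n+1]$ and the Cauchy-Schwarz inequality thus give
$$|\partial_s^r\,\PP(A_n)|\le C_r(n+1)^{r/2}\,\PP(A_n)^{1/2}.$$
Lemma \ref{confinement}(2) with $S=s+n$ shows that $\PP(A_n)\le Ce^{-cn}$ for $n\ge2|s|+4s_*$. Hence $\partial_s^rU_m$ exists and is bounded by a polynomial in $s$, uniformly in $w\in\,]-\infty,\infty]$.

\emph{Derivatives in $a$.} We apply the interior estimates for parabolic equations to \eqref{bv} on cylinders of radius $(1+|s|+w^2)^{-1}$. They show that each derivative of $U_m$ is bounded by a polynomial in $(s,w)$. The function $f(s,a):=U_m(s,1/a)$ satisfies
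\begin{equation}\label{bv-a}
\partial_sf+\kappa a^4\,\partial_a^2f+(1-sa^2+2\kappa a^3)\,\partial_af=0 .
\end{equation}
We bound $g:=\partial_s^r\partial_a^{n+1}f$ by induction on $n\ge0$ and, for fixed $n$, on $r$. Differentiation of \eqref{bv-a} gives
$$\kappa a^4\,\partial_ag+\bigl(1-sa^2+(4n+2)\kappa a^3\bigr)g=h,$$
where $h$ is bounded by a polynomial in $s$ on $\{0<|a|\le1\}$ by the first step and the induction hypothesis. The coefficient of $g$ is at least $1/2$ for $|a|\le a_0:=c_n(1+|s|)^{-1/2}$. For $-a_0\le a<0$ we thus get $|g(s,a)|\le|g(s,-a_0)|+2\sup|h(s,.)|$. For $0<a'<a\le a_0$ we get
$$|g(s,a)|\le|g(s,a')|\exp\Bigl(-\int_{a'}^a\frac{d\alpha}{2\kappa\alpha^4}\Bigr)+2\sup|h(s,.)|.$$
The first term tends to $0$ for $a'\to0$, because $g(s,a')$ grows at most polynomially in $1/a'$. For $|a|\ge a_0$ the interior estimates suffice. Hence $U_m$ is tame.

\emph{Decay.} By Lemma \ref{confinement}(1), $1-U_m\le Ce^{-cs}$ for $s\ge0$ and $2\le w\le\infty$. The interpolation inequality $\|g\|_{C^j}\le C\|g\|_{C^0}^{1/2}\|g\|_{C^{2j}}^{1/2}$ on the rectangles $[s,s+1]\times[0,1/2]$ now shows that $1-U_m$ is decaying.

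For $s<0$ choose $u_0$ such that the diffusion with drift $-w^2$ and start in $+\infty$ explodes before time $u_0$ with probability at least $1/2$. By comparison, \eqref{riccati} explodes in each subinterval of $[0,|s|]$ of length $u_0$ with conditional probability at least $1/2$. Hence $F_m(s)\le Ce^{-c|s|}$, and interpolation gives the bounds for the derivatives.
\end{proof}

We next show that the two series in Proposition \ref{formal} fit together for $w\to\pm\infty$. Here $\Phi[g](q+[a])$ is regarded as a series in $y$ with coefficients in $C^\infty(\R)[[a]]$, by Taylor expansion of the functions of $s-a$.

\begin{proposition}\label{matching}
Let $m\ge1$ and $\Psi[U_m]=\sum_\nu\Psi_\nu y^\nu$. Then all $\Psi_\nu$ are tame, and $\Psi_\nu$ is decaying for $\nu\ne0$. Moreover,
\begin{equation}\label{matching-eq}
\sum_\nu\Psi_\nu^+y^\nu=\Phi[F_m](q+[a]),\qquad \sum_\nu\Psi_\nu^-y^\nu=\Phi[F_{m-1}](q+[a]).
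\end{equation}
\end{proposition}

\begin{proof}
We consider the sign $+$; the other one is treated in the same way. We work in the module of formal Laurent series in $a=1/w$ over $C^\infty(\R)$. By Lemma \ref{translation}(1), applied term by term, $\Phi[F_m](q+[a])$ is annihilated by $\cB$ and all $\tilde L_n$. Its value at $y=0$ is thus a power series in $a$ which solves \eqref{bv-a} and starts with $F_m$. Equation \eqref{bv-a} determines the coefficients of such a series recursively. By \eqref{bv-boundary}, this value is therefore $U_m^+$. The uniqueness in Proposition \ref{formal}(2) now gives $\Phi[F_m](q+[a])=\Psi[U_m^+]$.

Let $\mathcal A_\nu$ be the differential operator with $\Psi_\nu=\mathcal A_\nu U_m$. For $0<a\le1$ we can write $\Psi_\nu=a^{-J}h$, where $J\ge0$, and $h$ is a combination of derivatives of $U_m(s,1/a)$ with coefficients polynomial in $(s,a)$. We have just seen that $\mathcal A_\nu U_m^+$ contains no negative powers of $a$. So $h$ vanishes to order $J$ at $a=0$. By Taylor's formula with integral remainder, the derivatives of $a^{-J}h$ are bounded in terms of those of $h$. This proves tameness and \eqref{matching-eq}. For $\nu\ne0$ we have $\Psi_\nu=-\mathcal A_\nu(1-U_m)$, and the same argument shows that $\Psi_\nu$ is decaying.
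\end{proof}

\section{Proof of the expansion for arbitrary drift vectors}

We consider the diffusion \eqref{loewner} with $0<a_l\le\epsilon\le1/6$ for $l\ge2$, and we use the variables \eqref{def-q}. Put $s:=-q_1$ and $\tau:=-q_2$. Then $da_l=-a_l^3(1-a_lw)^{-1}du$, and $(s,w)$ satisfies \eqref{general-sde} with
\begin{equation}\label{def-v}
v=\sum_{l\ge2}\frac{a_l^3}{1-a_lw}\ \ge\ \frac{q_3}{1+\epsilon\max(-w,0)} .
\end{equation}
The $a_l$ decrease, and
\begin{equation}\label{slow}
0\le d\tau\le2\epsilon\,ds,\qquad 0\le-dq_3\le3\epsilon^2\,ds .
\end{equation}
In particular, if $\tau\ge0$ and $q_3\le1$ at time $0$, then this holds at all times, and $v\le2$ for $w\le3$.

\begin{lemma}\label{upper-tail}
Assume that $0<a_l\le1/6$ for $l\ge2$, that $\tau\ge0$, $q_3\le1$, $s\ge s_*$, and that $2\le w_1\le w_2\le\ldots\le w_N$. Then $G_m\ge1-Ce^{-cs}$ for all $m\ge1$.
\end{lemma}

\begin{proof}
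We start the diffusion in the given point. By Lemma \ref{confinement}(1), $w$ stays above $1$ forever with probability at least $1-Ce^{-cs}$. On this event $w$ is a.s.~unbounded. Indeed, if $w$ stays in a bounded interval, then $w_l\to\infty$ for $l\ge2$. The drift of $w$ is then eventually bounded, and a Brownian motion with bounded drift leaves every bounded interval.

Along times with $w\to\infty$ we have $G_m\to1$ by Lemma \ref{limits}(1). So the bounded martingale $G_m$ has the limit $1$ on our event, and the claim follows.
\end{proof}

The next proposition is the main step. It allows small perturbations of the normalization \eqref{normalization}, since they occur in the induction on $m$.

\begin{proposition}\label{key}
Let $m\ge0$, $d\ge2$, and $A\ge1$. There are $\epsilon_0,C>0$, depending on $k,m,d,A$ only, such that the following holds for $0<\epsilon\le\epsilon_0$ and $S:=(\log\epsilon)^2$. If $N\ge1$, $x\in\R$, $\vartheta>0$, and $a_1,\ldots,a_N\in\,]0,\epsilon]$ are such that $Q:=q+[a_1]$ satisfies
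\begin{equation}\label{window}
|Q_1|\le AS,\qquad 0\le-Q_2\le A\epsilon S,\qquad 0\le1-Q_3\le A\epsilon^2S,
\end{equation}
then $|G_m-\Phi_d[F_m](Q)|\le C\epsilon^{d/10}$.
\end{proposition}

\begin{proof}
We use induction on $m$, for all $A$ simultaneously. For $m=0$ both functions vanish. Let $m\ge1$, and let $\epsilon$ be small. Then $N\ge2$. We order the coordinates increasingly and start the diffusion \eqref{loewner} in this point.

\emph{Step 1: The range of the parameters.} Put $S_1:=2(A+1)S$. At time $0$ we have $|s|\le S_1/2$. Let $\zeta\le\infty$ be the first time with $s=S_1$. By \eqref{slow} there is $A'=A'(A)$ such that, up to time $\zeta$, the sequence $q$ satisfies the inequalities \eqref{window} with $A'$ instead of $A$. As $0\le q_i\le\epsilon^{i-3}$ for $i\ge4$, we have up to this time
\begin{equation}\label{y-small}
|s|\le S_1,\qquad q_3\ge1/2,\qquad |y_i|\le\epsilon^{i/4}\quad(i\ge2).
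\end{equation}
By \eqref{def-v}, the assumptions of Lemma \ref{confinement}(2) hold with $S_1$ in place of $S$.

\emph{Step 2: An approximate martingale.} Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. With $\chi(w):=\chi_0(\sqrt\epsilon\,w)$ and $a=1/w$ we define
$$H:=\chi H_{in}+(1-\chi)H_{out},$$
where
$$H_{in}:=\Psi_d[U_m](w,q),\qquad
H_{out}:=\begin{cases}\Phi_d[F_m](q+[a])&\text{for }w>0,\\ \Phi_d[F_{m-1}](q+[a])&\text{for }w<0.\end{cases}$$
Up to time $\zeta$ we have $|H|\le CS^C$. We claim that also
\begin{equation}\label{defect}
|\cP_1H|\le CS^C\epsilon^{d/8}\,v .
\end{equation}

First let $|w|\ge\epsilon^{-1/2}$. We use \eqref{P-outer}. By property (a), $L_n\Phi_d$ contains only terms of weight at least $d-n-2$, and it vanishes for large $n$. Moreover $|a|\le\epsilon^{1/2}$ and $|y_i+a^i|\le2\epsilon^{i/4}$. Hence
$$|\cP_1H_{out}|\le CS^C\,|a|\,\epsilon^{(d-1)/4},$$
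and $|a|\le4v$ by \eqref{def-v}.

Next let $|w|\le2\epsilon^{-1/2}$. Here $v\ge1/4$ and $\cP_1H_{in}=\cB\Psi_d[U_m]$. Since $\cB\Psi[U_m]=0$, property (b) shows that $\cB\Psi_d[U_m]$ contains only terms of weight $D>d$. The number of terms for each $D$ is bounded. By tameness, $\Psi_\nu$, $\partial_s\Psi_\nu$, and $(1+w^2)\partial_w\Psi_\nu$ are bounded by $CS^C$. So each factor $y_i$ coming from \eqref{def-B} is accompanied by at most $(1+|w|)^{\max(i-3,0)}$. For $i\ge4$ we have
$$|y_i|(1+|w|)^{i-3}\le(3\sqrt\epsilon)^{i-3}\le3^i\epsilon^{i/8}.$$
Together with \eqref{y-small} this gives
$$|\cP_1H_{in}|\le CS^C\sum_{D>d}3^D\epsilon^{D/8}\le CS^C\epsilon^{d/8}.$$

Finally let $\epsilon^{-1/2}\le|w|\le2\epsilon^{-1/2}$, and put $R:=H_{in}-H_{out}$. We give $a$ the weight $1$. By \eqref{matching-eq}, the Taylor expansions of $H_{in}$ and $H_{out}$ in $(a,y)$ agree in all terms of total weight at most $d$. By tameness and \eqref{y-small} we get $|R|+|\partial_wR|\le CS^C\epsilon^{(d+1)/4}$. We have
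$$\cP_1H=\chi\cP_1H_{in}+(1-\chi)\cP_1H_{out}+\bigl(\kappa\chi''+(s+\tau w-vw^2)\chi'\bigr)R+2\kappa\chi'\partial_wR,$$
and the coefficients of $R$ and $\partial_wR$ are $O(\epsilon^{-1/2})$. As $(d-1)/4\ge d/8$, this proves \eqref{defect}.

Since $v\,du=ds$, we obtain the pathwise bound $\int_0^\zeta|\cP_1H|\,du\le CS^C\epsilon^{d/8}$. By It\^o's formula, the process $G_m-H+\int\cP_1H\,du$, stopped at $\zeta$, is a bounded martingale. Hence $G_m-H$ has a limit $M$ for $u\uparrow\zeta$ almost surely. At time $0$ we have $w\ge1/\epsilon$ and thus $H=\Phi_d[F_m](Q)$. Therefore
\begin{equation}\label{reduction}
|G_m-\Phi_d[F_m](Q)|\le\EE|M|+CS^C\epsilon^{d/8}.
\end{equation}

\emph{Step 3: The case $\zeta<\infty$.} If $w\ge2$ at time $\zeta$, then $G_m=1+O(e^{-cS})$ by Lemma \ref{upper-tail}, and $H=1+O(e^{-cS})$ by Propositions \ref{tame} and \ref{matching}. The event that $\zeta<\infty$ and $w<2$ at time $\zeta$ has probability at most $Ce^{-cS}$ by Lemma \ref{confinement}(2). Hence $\EE(|M|;\,\zeta<\infty)\le CS^Ce^{-cS}$. As $S=(\log\epsilon)^2$, this is smaller than any power of $\epsilon$.

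\emph{Step 4: The case $\zeta=\infty$.} Here $\int_0^\infty v\,du<\infty$. By \eqref{def-v} there is a sequence of times tending to $\infty$ along which $w\to-\infty$. Moreover $a_2^3\ge1/(2N)$ at all times, and
$$\frac{dw_l}{du}\le\frac1{w_2-w}\le\frac v{a_2^2}\qquad(l\ge2).$$
So $(w_2,\ldots,w_N)$ converges to some point of $\R^{N-1}$. Let $q^\infty$ be the limit of $q$. Along our sequence, $H$ tends to $\Phi_d[F_{m-1}](q^\infty)$. By Lemma \ref{limits}(2), $G_m$ tends to the value of $G_{m-1}$ at the limit point. By Step 1, this point satisfies the assumptions of the proposition with $N-1$, $A'$, and $Q=q^\infty$. The induction hypothesis gives $|M|\le C\epsilon^{d/10}$ on $\{\zeta=\infty\}$.

Steps 3 and 4 and \eqref{reduction} prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{dyson} and Brownian scaling, $(X_t^\lambda-tb\mathbf 1)/\sigma$ has the law of $X^{\sigma(\lambda-b\mathbf 1)}_{t/\sigma^2}$, where $\mathbf 1=(1,\ldots,1)$. For this drift and this time, the numbers $1/w_j$ are the $a_j$ from \eqref{normalization}, and $\vartheta=\sum_ja_j^2$. With $x:=s+\sum_ja_j$, the probability in \eqref{main-estimate} is $G_m$, and
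$$Q=(-s,0,1,\ell_1,\ell_2,\ldots).$$
The $\ell_n$ are the moments of the probability measure $\sum_ja_j^3\delta_{a_j}$ on $]0,1]$. Hence $\ell_\mu\le\ell_{|\mu|}\le\ell_{K+1}$ for $|\mu|>K$ by H\"older's inequality. Moreover $\epsilon:=a_1$ satisfies $\epsilon^{K+4}\le\ell_{K+1}$, and all functions $\cD_\mu F_m$ are bounded by Proposition \ref{tame}.

We apply Proposition \ref{key} with $A=1$ and $d=10(K+4)$. If $\epsilon>\epsilon_0$, then $\ell_{K+1}\ge\epsilon_0^{K+4}$, and \eqref{main-estimate} is trivial. Otherwise
$$|G_m-\Phi_d[F_m](Q)|\le C\epsilon^{K+4}$$
for $|s|\le S$. By Proposition \ref{tame}, $\Phi_d[F_m](Q)$ is $O(e^{-cS})$ for $s\le-S$ and $1+O(e^{-cS})$ for $s\ge S$. As $G_m$ is increasing in $s$ with values in $[0,1]$, the estimate extends to all $s\in\R$.

Finally, $\Phi_d[F_m](Q)$ is a finite sum of terms $\ell_\mu\cD_\mu F_m(s)$. It contains all partitions with $|\mu|\le K$, since their weight is at most $4K$. Each of the other terms is $O(\ell_{K+1})$. The operators \eqref{first-operators} were computed in Example \ref{computation}.
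\end{proof}

\section{The expansion for the Gaussian $\beta$-ensembles}

The vanishing of the odd powers in Theorem \ref{gbe} is not apparent from the recursion in Proposition \ref{formal}. We derive it from the equation with one additional coordinate $w$ and the following uniqueness statement.

\begin{lemma}\label{uniqueness}
If $f$ is decaying, $\cB_0f=0$, and $f(s,-\infty)=0$ for all $s$, then $f=0$.
\end{lemma}

\begin{proof}
Along \eqref{riccati}, stopped at the first explosion, $f(s+u,w_u)$ is a martingale which is bounded on compact time intervals and vanishes at the explosion. We evaluate it when $s+u=S$. By Lemma \ref{confinement}(2) and the decay of $f$ for $w\ge2$, we get $|f(s,w)|\le CS^Ce^{-cS}$ for all large $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gbe}]
Put $\eta:=N^{-1/3}$ and $\eta':=N'^{\,-1/3}$, and recall that $N'=N+(1-\kappa)/2$. For $\lambda=0$ we have $(X^0_{t,m}-x_*)/\sigma=N^{1/6}(\xi_m-2\sqrt N)$ and $\ell_n=\eta^n$. We define $s'$ by
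\begin{equation}\label{s-prime}
2\sqrt N+sN^{-1/6}=2\sqrt{N'}+s'N'^{\,-1/6}.
\end{equation}
Then $s=(1+O(\eta^3))s'-(\kappa-1)\eta/2+O(\eta^4)$. This affine map and $\eta$ are power series in $\eta'$ with coefficients in $\mathbb Q[\kappa]$. By Theorem \ref{main}, Taylor's formula, and the decay of the derivatives of $F_m$, the probability in Theorem \ref{gbe} has, at the point $s'$, a uniform asymptotic expansion
\begin{equation}\label{eta-expansion}
\sum_{n\ge0}\eta'^{\,n}\,\mathcal C_nF_m(s')
\end{equation}
with differential operators $\mathcal C_n$ over $\mathbb Q[\kappa,s']$ which do not depend on $m$. From \eqref{first-operators} we get $\mathcal C_0=1$, $\mathcal C_1=0$, and $\mathcal C_2=\frac{s'^2}{20}\partial_{s'}-\frac{3\kappa}{40}\partial_{s'}^2$. We put $\mathcal E_j:=\mathcal C_{2j}$. It remains to prove that $\mathcal C_nF_m=0$ for odd $n$.

Let $\psi(s,w)$ be the formal power series in $\eta$ which arises from $\Psi=\Psi[U_m]$ for $q_2=0$ and $q_i=\eta^{i-3}$ ($i\ge3$). At this point, $\tilde L_{-1}\Psi=0$ gives $\sum_jj\eta^{j-1}D_j\Psi=(\eta\,\partial_w-\partial_s)\psi$. Therefore $(1-\eta w)\cB\Psi=0$ becomes
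$$\partial_s\psi+\bigl(\kappa(1-\eta w)\partial_w+s-\eta sw-w^2-\eta\bigr)\,\partial_w\psi=0 .$$
The series $\tilde\psi:=\exp(-\kappa\eta\,\partial_w^2/4)\,\psi$ satisfies the same equation with $w$ replaced by the operator $w-\kappa\eta\,\partial_w/2$. In the variables $s$ and $z:=w+\eta s/2$ this reads
\begin{equation}\label{conjugated}
\partial_s\tilde\psi+\Bigl(\frac{\kappa^2\eta^2}4\partial_z^2+\kappa\Bigl(1+\frac{\eta^2s}2\Bigr)\partial_z+s+\frac{\eta^2s^2}4+\frac{(\kappa-1)\eta}2-z^2\Bigr)\partial_z\tilde\psi=0 .
\end{equation}
Put $\varrho:=(\eta/\eta')^{1/2}$ and $z':=z/\varrho$. From \eqref{s-prime} we obtain $\partial_s=\varrho\,\partial_{s'}$ and
$$1+\frac{\eta^2s}2=\varrho^3\Bigl(1+\frac{\eta'^2s'}2\Bigr),\qquad
s+\frac{\eta^2s^2}4+\frac{(\kappa-1)\eta}2=\varrho^2\Bigl(s'+\frac{\eta'^2s'^2}4\Bigr).$$
So, with $\cB_0$ acting on the variables $(s',z')$, equation \eqref{conjugated} is equivalent to
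\begin{equation}\label{even}
\cB_0\tilde\psi+\frac{\eta'^2}4\,(\kappa\,\partial_{z'}+s')^2\,\partial_{z'}\tilde\psi=0 .
\end{equation}
This equation contains $\eta'$ only through $\eta'^2$.

We expand $\tilde\psi=\sum_n\eta'^{\,n}f_{m,n}(s',z')$. Then $f_{m,0}=U_m$. The passage from $\psi$ to the $f_{m,n}$ involves only multiplication by $s$ and the operators $\partial_s$, $\partial_w$, and $w\partial_w$. These preserve the class of decaying functions, and the last two produce functions which vanish at $w=\pm\infty$. By Propositions \ref{tame} and \ref{matching}, $f_{m,n}$ is therefore decaying for $n\ge1$, and
$$f_{m,n}(s',+\infty)=\mathcal C_nF_m(s'),\qquad f_{m,n}(s',-\infty)=\mathcal C_nF_{m-1}(s').$$

We now use induction on $m$, starting with $F_0=0$. Assume that $\mathcal C_nF_{m-1}=0$ for all odd $n$. Let $n$ be odd, and suppose that $n=1$ or $f_{m,n-2}=0$. Then $\cB_0f_{m,n}=0$ by \eqref{even}, and Lemma \ref{uniqueness} gives $f_{m,n}=0$. Hence all $f_{m,n}$ with odd $n$ vanish, and so do their limits $\mathcal C_nF_m$. Together with \eqref{eta-expansion}, this proves the theorem.
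\end{proof}

\begin{remark}
The proof of Proposition \ref{system} uses that the indicator function jumps only where a coordinate equals the single number $x$. For this reason our results concern the laws of the individual particles and not their joint distributions. We have also not tracked the dependence of the constants on $\beta$ and $m$.
\end{remark}

\end{document}
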